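# Classification of Exact Quasiconvex Subdifferential Calculi for Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

We determine all pairs formed by a class of Lipschitz functions on normed spaces and a subdifferential on that class such that, away from minimizers, zero is not a subgradient and the rules for affine substitutions, finite maxima and performance functions are equalities. The identity of $\mathbb R$ is assumed to be in the class and to have a subgradient; no convexity is assumed. The rules force quasiconvexity. Up to a constant factor, every such pair is a restriction of one built from ultrafilter limits of sublevel sets, and all the pairs so built satisfy the rules. If the chain rule for nondecreasing functions is exact too, two types remain, which agree on convex functions with the subdifferentials of Fenchel and of Plastria. No exact calculus covers all Lipschitz quasiconvex functions. On the other hand, away from local minimizers, the harmonic sum formula for the sublevel-convolution holds for arbitrary functions once Plastria's subdifferential is enlarged by an invariant mean. No shady enlargement with this formula, contained in the Greenberg–Pierskalla subdifferential and unchanged on convex functions, has a Borel graph.

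*Keywords:* exact calculus, harmonic sum, lower subdifferential, performance function, quasiconvex function, sublevel-convolution, ultrafilter

*2020 Mathematics Subject Classification:* 26B25, 49J52, 90C26

## 1. Introduction

This paper asks how far beyond convexity a subdifferential calculus can be carried before its equalities turn into inclusions. The question comes from the work of Penot and Zălinescu [17] on four operations which preserve quasiconvexity: affine substitutions, maxima, performance functions and composition with nondecreasing functions. The first three produce the sublevel-convolution

$$(f\Diamond g)(w):=\inf_{x}f(w-x)\vee g(x).$$

Three kinds of subdifferential are tested in [17]. Those of Greenberg–Pierskalla type [8] have good rules, but they are cones and do not measure slopes. Plastria's lower subdifferential [18] has an exact rule for performance functions, but only an inclusion for maxima. The subdifferential defined by the incident derivative has an exact rule for maxima under mild assumptions, while its rule for performance functions needs a further hypothesis. Penot and Zălinescu ask when their formulas (3.3), (3.9) and (3.14), for compositions, maxima and sublevel-convolutions, remain true without convexity. They give special cases and counterexamples.

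Other subdifferentials and normal operators have been studied for quasiconvex functions [1], [5], [15], [20]. Recent results include formulas for normal cones to sublevel sets of suprema [3] and sufficient conditions for an exact maximum rule for the strong subdifferential [13]. Exact rules can also be obtained by using objects other than subsets of the dual [2]. In all these works the subdifferential is chosen first. Ioffe's uniqueness theorem [9] is axiomatic, but it concerns general nonsmooth analysis, where the rules are inclusions.

We take the equalities as the data and regard both the subdifferential and the class of functions as unknown. Theorem 2.4 gives all nontrivial solutions among Lipschitz functions, when the rules are imposed away from minimizers and zero is not a subgradient there. We know of no earlier classification of this kind.

Section 2 contains the statement, Section 3 the construction of the calculi, and Section 4 the proof that there are no others. In Section 5 we add the chain rule, which singles out extensions of the Fenchel and Plastria subdifferentials of convex functions. Section 6 describes the functions covered. For coercive Lipschitz functions on $\mathbb R^n$ which are $C^1$ off their minimizers, we obtain a necessary and sufficient condition. In a compact space of quasiconvex functions with slopes bounded above and below, the typical function is covered. Section 7 treats arbitrary functions, with weaker rules for substitutions and maxima.

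Several tools are borrowed. Studying the support function of a sublevel set as a function of the level goes back to the convexifiability problem [7], [11], [4]. Lemma 4.2 adapts Kakutani's representation of lattice homomorphisms [10], and Section 7 uses a dilation invariant mean, as in Dixmier's construction of traces [6].

## 2. Exact calculi and scales

Until Section 7, $W,X,Y$ are real normed spaces, and the functions whose subdifferentials we take are real-valued and Lipschitz, except for support functions. Dual spaces carry the weak* topology. We write $\mathbb P:=\,]0,\infty[$ and denote by $\iota$ the identity of $\mathbb R$. For $C\subset X^*$, $\sigma_C$ is the support function and $0^+C$ the recession cone; $C$ is *shady* if $[1,\infty[\,C\subset C$. The Fenchel subdifferential is $\partial^c$. We set

$$N_f(x):=\{u\in X^*\mid \langle u,y-x\rangle\le0\ \ \forall y\in[f<f(x)]\}.$$

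Replacing "$\le0$" by "$<0$" gives the Greenberg–Pierskalla subdifferential $\partial^*f(x)$. Replacing it by "$\le f(y)-f(x)$" gives Plastria's subdifferential $\partial^<f(x)$.

A point $x$ is *non-minimal* for $f$ if $f(x)>\inf f$. Then $[f<f(x)]$ is open and nonempty, so $\partial^*f(x)=N_f(x)\setminus\{0\}$. This set is nonempty if $f$ is quasiconvex. The performance function $p(w):=\inf_xF(w,x)$ of a Lipschitz function $F$ is either Lipschitz or identically $-\infty$.

**Definition 2.1.** An *exact calculus* is a pair $(\mathcal F,\partial)$, where $\mathcal F$ is a class of Lipschitz functions on normed spaces containing $\iota$, and $\partial$ assigns a subset $\partial f(x)$ of the dual to each $f\in\mathcal F$ and each non-minimal point $x$ of $f$, subject to the following conditions.

**(R0)** $\partial\iota(0)\ne\emptyset$, and no set $\partial f(x)$ contains $0$.

**(R1)** If $g\in\mathcal F$ and $f(x)=g(Ax+b)+c$ with $A$ linear and continuous, then $f\in\mathcal F$ and $\partial f(x)=A^t(\partial g(Ax+b))$.

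**(R2)** If $f,g\in\mathcal F$ are defined on the same space, then $f\vee g\in\mathcal F$ and

$$\partial(f\vee g)(x)=\begin{cases}\overline{\rm co}\,(\partial f(x)\cup\partial g(x))&\text{if }f(x)=g(x),\\ \partial f(x)&\text{if }f(x)>g(x).\end{cases}$$

**(R3)** If $F\in\mathcal F$ is defined on $W\times X$ and its performance function $p$ is finite, then $p\in\mathcal F$ and

$$\partial p(w)=\{u\in W^*\mid(u,0)\in\partial F(w,x)\}\quad\text{whenever }p(w)=F(w,x).$$

Each formula is required at the non-minimal points of the function on its left side. The points on its right side are then non-minimal as well.

Condition (R0) excludes the empty subdifferential and the normal cone. If $f,g\in\mathcal F$ and $h:=f\Diamond g$ is finite, the three rules applied to $(w,z)\mapsto f(w-z)\vee g(z)$ give $h\in\mathcal F$. When $f(x)=g(y)=h(x+y)>\inf h$, they also give

$$\partial h(x+y)=\big\{u\mid (u,u)\in\overline{\rm co}\,\big((\partial f(x)\times\{0\})\cup(\{0\}\times\partial g(y))\big)\big\}.\tag{2.1}$$

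The parameters of the classification are as follows.

**Definition 2.2.** A *scale* is a triple $\omega=(\varepsilon,\mathcal U,\theta)$, where $\mathcal U$ is an ultrafilter on $\mathbb P$ converging to $0$ and $\theta:\mathbb P\to\mathbb P$ satisfies $\lim_{\mathcal U}\theta=0$, of one of two kinds:

- a *lower scale*, with $\varepsilon=-1$ and $\theta(s)=s$;
- an *upper scale*, with $\varepsilon=1$ and $\kappa:=\lim_{\mathcal U}\theta(s)/s\in[1,\infty]$.

A *system* $\Sigma$ consists of one lower scale and at most one upper scale. We put $\kappa:=\infty$ if there is no upper scale, and $I_\Sigma:=[1,\kappa]\cap\mathbb R$.

Whenever a scale is in use, $\varepsilon,\mathcal U,\theta$ denote its components, and "almost all $s$" means all $s$ in some member of $\mathcal U$. For a non-minimal point $x$ of $f$, set

$$\begin{aligned}
D_sf(x)&:=\theta(s)^{-1}\big([f<f(x)+\varepsilon s]-x\big),\\
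H_\omega f(x,u)&:=\lim_{\mathcal U}\ \sup\{\langle u,v\rangle\mid v\in D_sf(x)\}\in[-\infty,\infty],\\
T_\omega f(x)&:=\{v\in X\mid \lim_{\mathcal U}\ \operatorname{dist}(v,D_sf(x))=0\},\\
\partial_\Sigma f(x)&:=\{u\in X^*\mid H_\omega f(x,u)\le\varepsilon\ \ \forall\omega\in\Sigma\}.
\end{aligned}$$

The set $T_\omega f(x)$ is closed, $\partial_\Sigma f(x)$ is convex, and

$$\langle u,v\rangle\le H_\omega f(x,u)\qquad\forall v\in T_\omega f(x).\tag{2.2}$$

Each $y\in[f<f(x)]$ lies in $[f<f(x)-s]$ for small $s$. Hence the condition at the lower scale implies

$$\partial_\Sigma f(x)\subset\partial^*f(x).\tag{2.3}$$

**Definition 2.3.** The function $f$ is *$\Sigma$-regular* at a non-minimal point $x$ if $C:=\partial_\Sigma f(x)$ is nonempty and closed, and

$$T_\omega f(x)=[\sigma_C\le\varepsilon]\qquad\forall\omega\in\Sigma .$$

We denote by $\mathcal R_\Sigma$ the class of Lipschitz quasiconvex functions which are $\Sigma$-regular at all their non-minimal points.

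The quantity $H_\omega$ depends on entire sublevel sets, as Plastria's subdifferential does. The set $T_\omega$ is tangential, like the incident derivative. Regularity says that these two descriptions agree. By (2.2), the inclusion $\subset$ in Definition 2.3 is automatic.

**Theorem 2.4.**

(i) *For every system $\Sigma$, the pair $(\mathcal R_\Sigma,\partial_\Sigma)$ is an exact calculus. It contains every Lipschitz convex function $f$, and $\partial_\Sigma f(x)=I_\Sigma\,\partial^cf(x)$ at the non-minimal points of such a function.*

(ii) *For every exact calculus $(\mathcal F,\partial)$ there are a system $\Sigma$ and a number $c\neq0$ such that $\mathcal F\subset\mathcal R_\Sigma$ and $\partial=c\,\partial_\Sigma$ on $\mathcal F$.*

In (ii), the same system serves for all spaces, functions and points.

## 3. Subdifferential calculus for regular functions

Fix a system $\Sigma$. If $C\subset X^*$ is nonempty, closed and convex and $0\notin C$, there is $v_0\in X$ with $\sigma_C(v_0)\le-1$. For any nonempty closed interval $J$ of $\mathbb R$ contained in $\mathbb P$, the convex set $JC$ is then closed. Indeed, if a net $(t_iu_i)$ converges, with $t_i\in J$ and $u_i\in C$, then $t_i\le-\langle t_iu_i,v_0\rangle$, so a subnet of $(t_i)$ converges in $J$.

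All our verifications of regularity use the next criterion.

**Lemma 3.1.** *Let $x$ be non-minimal for $f$. Let $C\subset\partial_\Sigma f(x)$ be nonempty, closed and convex, and shady if $\Sigma$ has no upper scale. Suppose that $[\sigma_C<\varepsilon]\subset T_\omega f(x)$ for each $\omega\in\Sigma$. Then:*

(a) *$C=\partial_\Sigma f(x)$ and $f$ is $\Sigma$-regular at $x$;*

(b) *if $\omega$ is the lower scale and $u\in X^*$ satisfies $u\le-1$ on $T_\omega f(x)$, then $u\in[1,\infty[\,C$;*

(c) *$\partial^*f(x)=\mathbb P\,C$.*

**Proof.** By (2.3), $0\notin C$; take $v_0$ as above. Adding $tv_0$ and letting $t\downarrow0$ shows that $[\sigma_C\le\varepsilon]\subset T_\omega f(x)$.

Let $u$ be as in (b). By homogeneity $u\le\sigma_C$ on $[\sigma_C<0]$, and adding $tv_0$ extends this to $[\sigma_C\le0]$. The support function of the closed convex set $[1,\infty[\,C$ equals $\sigma_C$ on $[\sigma_C\le0]$ and $\infty$ elsewhere. This proves (b).

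By (2.2), each $u\in\partial_\Sigma f(x)$ satisfies the hypothesis of (b). If there is no upper scale, it follows that $u\in C$. Otherwise $u\le1$ on $[\sigma_C\le1]$, so $u\le\sigma_C$ on $[\sigma_C>0]$ too, and again $u\in C$. This proves (a).

Finally let $u\in\partial^*f(x)$, and let $L>0$ be a Lipschitz constant of $f$. If $f(y)<f(x)-s$, the ball with center $y$ and radius $s/L$ lies in $[f<f(x)]$, whence $\langle u,y-x\rangle\le-s\|u\|/L$. So (b) applies to $Lu/\|u\|$, and (c) follows. □

If $f$ is $\Sigma$-regular at $x$, the lemma applies to $C=\partial_\Sigma f(x)$. Assertion (c) is then the relation defining the class $\mathcal C(x)$ of [17, Section 4], with $\partial_\Sigma$ in place of $\partial^<$.

**Lemma 3.2.** *Let $f\in\mathcal R_\Sigma$, $f(x+d)<f(x)$, $C:=\partial_\Sigma f(x)$ and $\omega\in\Sigma$. Then:*

(a) *$\sigma_C$ is finite and continuous at $d$;*

(b) *if $v\in T_\omega f(x)$ and $t>0$, then $v+td\in D_sf(x)$ for almost all $s$;*

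(c) *$H_\omega f(x,\nu)\le0$ for each $\nu\in0^+C$.*

**Proof.** (a) By (2.3), the proper convex function $\sigma_C$ is nonpositive on the open set $[f<f(x)]-x$.

(b) Take $v_s\in D_sf(x)$ with $\lim_{\mathcal U}v_s=v$. Write $\theta=\theta(s)$ and $b_s:=t^{-1}(v-(1-t\theta)v_s)$. Then $\lim_{\mathcal U}b_s=0$ and

$$x+\theta(v+td)=(1-t\theta)(x+\theta v_s)+t\theta(x+d+b_s).$$

For almost all $s$ this is a convex combination of two points of $[f<f(x)+\varepsilon s]$.

(c) We may suppose $\nu\ne0$. As $C$ lies in the closed cone $N_f(x)$, we have $\nu\in N_f(x)\setminus\{0\}=\mathbb PC$. Since $\nu\in0^+C$, it follows that $t\nu\in C$ for all large $t$. Thus $H_\omega f(x,\nu)\le\varepsilon/t$, and we let $t\to\infty$. □

**Lemma 3.3.** *Let $x$ be non-minimal for $f$. Suppose that the directional derivative $f'(x,\cdot)$ exists and equals $\sigma_K$, where $K\subset X^*$ is nonempty, compact and convex. Suppose also that each $u\in K$ satisfies*

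$$\sup\{\langle u,y-x\rangle\mid f(y)<f(x)+r\}\le r+o(|r|)\qquad(r\to0,\ r\neq0).\tag{3.1}$$

*Then $f$ is $\Sigma$-regular at $x$ and $\partial_\Sigma f(x)=I_\Sigma K$.*

**Proof.** For $u\in K$, (3.1) bounds $H_\omega f(x,u)$ by $-1$ at the lower scale and by $1/\kappa$ at the upper one. Hence $C:=I_\Sigma K\subset\partial_\Sigma f(x)$. In particular $0\notin K$, so $C$ is closed and convex. It is shady if $\kappa=\infty$.

If $\sigma_C(v)<-1$, then $f'(x,v)<-1$, so at the lower scale $v\in D_sf(x)$ for small $s$. Now let $\omega$ be the upper scale and $\sigma_C(v)<1$. Then $f'(x,v)\le1/\kappa$. Choose $v_0$ with $\sigma_K(v_0)<0$. For $t>0$ we have $f'(x,v+tv_0)<\lim_{\mathcal U}s/\theta(s)$, so $v+tv_0\in D_sf(x)$ for almost all $s$. Thus $v\in T_\omega f(x)$, and Lemma 3.1 applies. □

We use three rules of convex analysis [21, Section 2.8] for proper convex functions $q,q_1,q_2$:

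- $\partial^c(q\circ A)(x)=A^t\partial^cq(Ax)$ if $q$ is finite and continuous at a point of the range of $A$;
- $\partial^c(q_1+q_2)=\partial^cq_1+\partial^cq_2$ if both functions are finite and continuous at a common point;
- if $q_1(x)=q_2(x)\in\mathbb R$, then $\partial^c(q_1\vee q_2)(x)=\bigcup_{\lambda\in[0,1]}\partial^c(\lambda q_1+(1-\lambda)q_2)(x)$, where $0q_i$ is the indicator function of $\operatorname{dom}q_i$.

**Proof of Theorem 2.4 (i).** Lemma 3.3 with $K=\partial^cf(x)$ gives the assertion about convex functions. Together with (2.3), it gives (R0). The three operations preserve quasiconvexity and the Lipschitz property. In each case we apply Lemma 3.1 to the set $C$ prescribed by the rule. This set is shady when the given subdifferentials are.

(R1) Translations and constants play no role, so let $f=g\circ A$, $f(x+d)<f(x)$ and $C_g:=\partial_\Sigma g(Ax)$. By Lemma 3.2 (a), $C:=A^tC_g$ equals $\partial^c(\sigma_{C_g}\circ A)(0)$. So it is nonempty, closed and convex. Since $D_sf(x)=A^{-1}(D_sg(Ax))$, we have $C\subset\partial_\Sigma f(x)$.

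If $\sigma_C(v)<\varepsilon$, then $Av\in T_\omega g(Ax)$. For each $t>0$, Lemma 3.2 (b) gives $A(v+td)\in D_sg(Ax)$, that is $v+td\in D_sf(x)$, for almost all $s$. Hence $v\in T_\omega f(x)$.

(R2) Let $h=f\vee g$ and $h(x+d)<h(x)$. If $f(x)>g(x)$, then $D_sh(x)\subset D_sf(x)$. Also $T_\omega h(x)=T_\omega f(x)$, because $h=f$ near $x$ and $\lim_{\mathcal U}\theta=0$. So Lemma 3.1 applies to $C=\partial_\Sigma f(x)$.

Suppose $f(x)=g(x)$. Let $C_f,C_g$ be the two subdifferentials and $C:=\overline{\rm co}(C_f\cup C_g)$, so that $\sigma_C=\sigma_{C_f}\vee\sigma_{C_g}$. By Lemma 3.2 (a) and the rules recalled above,

$$C=\bigcup_{0<\lambda<1}\big(\lambda C_f+(1-\lambda)C_g\big)\ \cup\ (C_f+0^+C_g)\ \cup\ (0^+C_f+C_g).\tag{3.2}$$

Since $D_sh(x)=D_sf(x)\cap D_sg(x)$, we have $H_\omega h(x,u+u')\le H_\omega f(x,u)+H_\omega g(x,u')$ whenever neither term on the right is $+\infty$. With (3.2) and Lemma 3.2 (c), this gives $C\subset\partial_\Sigma h(x)$.

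If $\sigma_C(v)<\varepsilon$, then $v\in T_\omega f(x)\cap T_\omega g(x)$. By Lemma 3.2 (b), for each $t>0$ we have $v+td\in D_sh(x)$ for almost all $s$. Hence $v\in T_\omega h(x)$.

(R3) Let $p(w)=F(w,x)>\inf p$, let $C_F:=\partial_\Sigma F(w,x)$, and let $\pi$ be the projection onto $W$. As $D_sp(w)=\pi(D_sF(w,x))$, the closed convex set $C:=\{u\mid(u,0)\in C_F\}$ equals $\partial_\Sigma p(w)$. It is nonempty, because any $u\in\partial^*p(w)$ gives $(u,0)\in\partial^*F(w,x)=\mathbb PC_F$.

The continuous linear minorants of the sublinear function $q:=\inf_{z\in X}\sigma_{C_F}(\cdot,z)$ are the elements of $C$. So $\sigma_C$ is the lower semicontinuous hull of $q$, and

$$[\sigma_C<\varepsilon]\subset\operatorname{cl}[q<\varepsilon]\subset\operatorname{cl}\pi(T_\omega F(w,x))\subset T_\omega p(w).\qquad\square$$

By (3.2), relation (2.1) becomes in $\mathcal R_\Sigma$ the harmonic sum formula

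$$\partial_\Sigma(f\Diamond g)(x+y)=\bigcup_{\lambda\in[0,1]}\lambda\,\partial_\Sigma f(x)\cap(1-\lambda)\,\partial_\Sigma g(y),$$

with $0\cdot C:=0^+C$. For convex functions and the Fenchel subdifferential, see [19].

## 4. Identification of an exact calculus

Let $(\mathcal F,\partial)$ be an exact calculus. By (R2) with $g=f$, the values of $\partial$ are closed and convex. The same rule shows that $\partial$ is *homotone*: if $f\le g$ and $f(x)=g(x)>\inf g$, then $\partial f(x)\subset\partial g(x)$.

Multiplying $\partial$ by a nonzero number preserves the axioms. We may therefore suppose that the closed interval $I:=\partial\iota(0)$ has least element $1$. By (R1), $\mathcal F$ contains the continuous affine functions, and $\partial(\lambda\iota)(0)=\lambda I$ for $\lambda\neq0$.

Let $\mathcal M$ be the set of functions $\varphi:\mathbb R\to\mathbb R$ in $\mathcal F$ such that $\varphi(0)=0$ and $\varphi(w_0)<0$ for some $w_0<0$.

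**Lemma 4.1.** *Every member of $\mathcal F$ is quasiconvex. For $\varphi\in\mathcal M$, the set $\partial\varphi(0)$ is a nonempty closed interval contained in $\mathbb P$, and $[\varphi<0]$ is an open interval with right endpoint $0$.*

**Proof.** Let $L>0$ be a Lipschitz constant of $\varphi\in\mathcal M$. Then $\varphi\vee2L\iota$ belongs to $\mathcal M$ and majorizes $L\iota$. Hence

$$L\in\partial(\varphi\vee2L\iota)(0)=\overline{\rm co}\,(\partial\varphi(0)\cup2LI).$$

As $L\notin2LI$, the set $\partial\varphi(0)$ is nonempty. The displayed interval does not contain $0$, so $\partial\varphi(0)\subset\mathbb P$.

Suppose some $f\in\mathcal F$ is not quasiconvex. Restricting it to a line and subtracting a constant, we get $\varphi$ such that both $\varphi$ and $\varphi(-\,\cdot)$ lie in $\mathcal M$. By (R1), $\emptyset\ne\partial\varphi(0)\subset\mathbb P\cap(-\mathbb P)$, which is absurd.

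If the last assertion fails, quasiconvexity implies that $\varphi=0$ on some interval $[-a,0]$, $a>0$. For $0<\delta<1$ we then have $\varphi\vee\iota\vee(-\delta a)\ge\delta\iota$. The constant is inactive at $0$, so $\delta\in\partial(\varphi\vee\iota)(0)$. Letting $\delta\downarrow0$ contradicts (R0). □

The identity $[\varphi\Diamond\psi<r]=[\varphi<r]+[\psi<r]$ and the lemma show that $\mathcal M$ is stable under $\vee$, $\Diamond$ and the dilations $\varphi\mapsto\varphi(\cdot/\lambda)$, $\lambda>0$. For $\varphi\in\mathcal M$ define the real numbers

$$\Phi_{-1}(\varphi):=-\frac1{\min\partial\varphi(0)},\qquad\Phi_1(\varphi):=\frac1{\sup\partial\varphi(0)},$$

with $1/\infty=0$. Thus

$$\partial\varphi(0)=\{t>0\mid t\,\Phi_\varepsilon(\varphi)\le\varepsilon\ \text{ for }\varepsilon=\pm1\}.\tag{4.1}$$

The closed convex hull of $\partial\varphi(0)\times\{0\}$ and $\{0\}\times\partial\psi(0)$ is

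$$\{(a,b)\in\mathbb R_+^2\mid a\Phi_\varepsilon(\varphi)+b\Phi_\varepsilon(\psi)\le\varepsilon\ \text{ for }\varepsilon=\pm1\}.$$

Therefore (2.1), (R2) and (R1) give

$$\begin{gathered}\Phi_\varepsilon(\varphi\Diamond\psi)=\Phi_\varepsilon(\varphi)+\Phi_\varepsilon(\psi),\qquad\Phi_\varepsilon(\varphi\vee\psi)=\Phi_\varepsilon(\varphi)\wedge\Phi_\varepsilon(\psi),\\ \Phi_\varepsilon(\varphi(\cdot/\lambda))=\lambda\Phi_\varepsilon(\varphi).\end{gathered}\tag{4.2}$$

For $r$ near $0$, the quasi-inverse $e_\varphi(r):=\sup[\varphi<r]$ obeys the same three identities. This is the origin of the ultrafilters.

**Lemma 4.2.** *There is a system $\Sigma$, having an upper scale if and only if $\Phi_1\not\equiv0$, such that*

$$\Phi_\varepsilon(\varphi)=\lim_{\mathcal U}\frac{e_\varphi(\varepsilon s)}{\theta(s)}\qquad\forall\varphi\in\mathcal M,\ \forall\omega\in\Sigma.\tag{4.3}$$

*For each $\omega\in\Sigma$ there is $\varphi_\varepsilon\in\mathcal M$ with $e_{\varphi_\varepsilon}(\varepsilon s)=\varepsilon\theta(s)$ for small $s$. If $I=\{1\}$, one can take $\theta(s)=s$ at both scales.*

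**Proof.** *Passage to germs.* Let $L>0$ be a Lipschitz constant of $\varphi\in\mathcal M$. For $a>0$ put $\varphi^a:=\varphi\vee L(2|\cdot|-a)\in\mathcal M$. This function equals $\varphi$ near $0$ and $L(2|\cdot|-a)$ outside $]-a,a[$. By (R2), $\partial\varphi^a(0)=\partial\varphi(0)$. Using a common $L$, we see that members of $\mathcal M$ which agree near $0$ have the same subdifferential at $0$.

Let $\mathcal M_0$ be the set of $\varphi\in\mathcal M$ for which $e_\varphi$ is finite near $0$. It is stable under the three operations and contains $\iota$ and all the $\varphi^a$. For $\varphi\in\mathcal M_0$ we have $e_\varphi(r)/r\ge1/L$ for small $r\neq0$. If $\varphi(w_0)<0$, $w>w_0$ and $|r|$ is small, then $\varphi(w)<r$ is equivalent to $w<e_\varphi(r)$. So the germ of $e_\varphi$ on punctured neighborhoods of $0$ determines the germ of $\varphi$.

Consequently $\Phi_\varepsilon$ is well defined on the set $\mathcal S$ of these germs $e_\varphi$, $\varphi\in\mathcal M_0$. This set is a convex cone stable under $\wedge$. Since $(e-e')^+=e-e\wedge e'$, the space $E:=\mathcal S-\mathcal S$ is a vector lattice of germs. By (4.2), $\Phi_\varepsilon$ extends to a linear form on $E$ satisfying $\Phi_\varepsilon(z^+)=\Phi_\varepsilon(z)^+$. The extension thus preserves the order and the lattice operations.

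*Choice of the scales.* Suppose $\Phi_\varepsilon\not\equiv0$. After a truncation and a dilation we find $\varphi_\varepsilon\in\mathcal M_0$ with $\Phi_\varepsilon(\varphi_\varepsilon)=\varepsilon$. We take $\varphi_{-1}=\iota$, and also $\varphi_1=\iota$ if $I=\{1\}$. Put $\tau:=|e_{\varphi_\varepsilon}|\in E$, so that $\Phi_\varepsilon(\tau)=1$.

Given $e_1,\dots,e_k\in\mathcal S$ and $\delta>0$, the germ $z:=\max_i|e_i-\Phi_\varepsilon(e_i)\tau|$ satisfies $\Phi_\varepsilon(z)=0$. Hence $z\ge\delta\tau$ fails on every punctured neighborhood of $0$. The sets

$$\{r\mid0<|r|<\delta,\ |e_\varphi(r)-\Phi_\varepsilon(\varphi)\tau(r)|<\delta\tau(r)\}\qquad(\varphi\in\mathcal M_0,\ \delta>0\text{ small})$$

therefore have the finite intersection property. Along an ultrafilter containing them, $r\to0$ and $e_\varphi(r)/\tau(r)\to\Phi_\varepsilon(\varphi)$. The choice $\varphi=\varphi_\varepsilon$ shows that this ultrafilter contains $\varepsilon\mathbb P$. Transport it to $\mathbb P$ by $r=\varepsilon s$, and put $\theta(s):=\tau(\varepsilon s)$ for small $s$ and $\theta(s):=s$ otherwise. Then (4.3) holds on $\mathcal M_0$.

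For $\varepsilon=-1$ we have obtained a lower scale. Formula (4.3) extends to $\mathcal M$, because $e_{\varphi^a}(-s)=e_\varphi(-s)$ for small $s$.

For $\varepsilon=1$ we have $\lim_{\mathcal U}s/\theta(s)=\Phi_1(\iota)\le1$. Since $e_{\varphi_1^a}\le a$ near $0$ and $\Phi_1(\varphi_1^a)=1$, we get $\lim_{\mathcal U}\theta\le a$ for every $a>0$. So we have an upper scale. In this case $\mathcal M=\mathcal M_0$. Indeed, a function $\varphi\in\mathcal M\setminus\mathcal M_0$ vanishes on $\mathbb R_+$, so $e_{\varphi^a}(s)\ge a/2$ for $s>0$, and (4.3) would give $\Phi_1(\varphi^a)=\infty$. □

**Proof of Theorem 2.4 (ii).** Keep the normalization above and take $\Sigma$ from Lemma 4.2. Let $f\in\mathcal F$ and let $x$ be non-minimal. By (R1) we may suppose $x=0$ and $f(0)=0$. Put $C:=\partial f(0)$.

If $f(d)<0$, the function $w\mapsto f(-wd)$ lies in $\mathcal M$, and its subdifferential at $0$ is $\{-\langle u,d\rangle\mid u\in C\}$. Lemma 4.1 shows that $\emptyset\ne C\subset\partial^*f(0)$, and that $f(td)<0$ for $0<t\le1$.

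Let $u\in\partial^*f(0)$ and $p(w):=\inf\{f(y)\mid\langle u,y\rangle=w\}$. If $\langle u,z\rangle=1$, then $p$ is the performance function of $(w,y)\mapsto f(wz+y)$ on $\mathbb R\times\ker u$. We have $p(0)=f(0)=0$, $p\in\mathcal M$ and $e_p(r)=\sup\{\langle u,y\rangle\mid f(y)<r\}$. Hence (R1), (R3) and (4.3) give

$$\partial p(0)=\{t\mid tu\in\partial f(0)\},\qquad\Phi_\varepsilon(p)=H_\omega f(0,u)\quad\forall\omega\in\Sigma.\tag{4.4}$$

Taking $t=1$ in (4.1) and using (2.3), we obtain $C=\partial_\Sigma f(0)$.

It remains to show that $\sigma_C(v)\le\varepsilon$ implies $v\in T_\omega f(0)$. Fix $d$ with $f(d)<0$. Restricting $f$ to the span of $v$ and $d$ preserves $\sigma_C(v)$, by (R1), and can only reduce $T_\omega f(0)$. So we suppose that $X$ is this span, of dimension $n\in\{1,2\}$.

Suppose first that $\varepsilon v\in\mathbb R_+d$. The case $\varepsilon=-1$ is impossible, as it would give $\sigma_C(v)\geq0$. If $\varepsilon=1$, then $f(\theta(s)v)\le0<s$ for almost all $s$, as required.

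Otherwise $X^*$ has a basis $\ell_1,\dots,\ell_n$ with $\ell_i(v)=\varepsilon$ and $\ell_i(d)<0$. Put

$$h:=f\vee\max_i\,(\varphi_\varepsilon\circ\ell_i),\qquad u:=\frac1n\sum_i\ell_i,\qquad J:=\partial\varphi_\varepsilon(0).$$

Then $h(0)=0$ and $h(td)<0$ for small $t>0$. So $\partial h(0)=\overline{\rm co}\,(C\cup\bigcup_iJ\ell_i)$. Since $\Phi_\varepsilon(\varphi_\varepsilon)=\varepsilon$, we have $1\in J$ and $\varepsilon t\le\varepsilon$ for all $t\in J$. Thus $u\in\partial h(0)$, and every element of $\partial h(0)$ is at most $\varepsilon$ at $v$.

As $\langle u,v\rangle=\varepsilon$, the number $1$ is the least element of $\{t\mid tu\in\partial h(0)\}$ if $\varepsilon=-1$, and the greatest if $\varepsilon=1$. By (4.4) applied to $h$, this means $H_\omega h(0,u)=\varepsilon$.

For small $s$, each $\ell_i$ is bounded above on $D_sh(0)$ by $e_{\varphi_\varepsilon}(\varepsilon s)/\theta(s)=\varepsilon$. Choose $v_s\in D_sh(0)$ with $\lim_{\mathcal U}\langle u,v_s\rangle=\varepsilon$. Then $\lim_{\mathcal U}\ell_i(v_s)=\varepsilon=\ell_i(v)$ for each $i$, so $\lim_{\mathcal U}v_s=v$. Since $D_sh(0)\subset D_sf(0)$, we conclude that $v\in T_\omega f(0)$. □

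One might suspect that quasiconvexity is due only to the global optimality condition contained in (R0). In fact the three rules already impose it.

**Proposition 4.3.** *Suppose $(\mathcal F,\partial)$ is as in Definition 2.1, with* (R0) *weakened to $\partial\iota(0)\ne\emptyset$ and $0\notin\partial\iota(0)$. Then every member of $\mathcal F$ is quasiconvex.*

**Proof.** Normalize $I$ as before. Let $\varphi\in\mathcal F$ be a function on $\mathbb R$ with $\varphi(0)=0$ and $\gamma:=\varphi'(0)>0$. The beginning of the proof of Lemma 4.1 still shows that $\partial\varphi(0)\neq\emptyset$. Near $0$ we have $\varphi\le\frac\gamma2\iota\vee2\gamma\iota$. Truncating both functions as in Lemma 4.2 and using homotonicity, we get $\partial\varphi(0)\subset[\gamma/2,\infty[$.

If the proposition fails, some $\varphi\in\mathcal F$ defined on $\mathbb R$ is not quasiconvex. For Lebesgue almost every $r$, the Lipschitz function $\varphi$ has a nonzero derivative at each point of $\varphi^{-1}(r)$. After subtracting a suitable $r$, the set $[\varphi>0]$ has a bounded component $]a,b[$ with $\varphi'(a)>0>\varphi'(b)$. For $\lambda>0$ let $p_\lambda$ be the performance function of

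$$F_\lambda(w,x):=\varphi(x)\vee(w+x-b)\vee(\lambda w+a-x).$$

Then $p_\lambda(0)=0>\inf p_\lambda$, and both $a$ and $b$ minimize $F_\lambda(0,\cdot)$. At $(0,b)$ the last term is inactive, so $\partial p_\lambda(0)$ does not depend on $\lambda$. On the other hand,

$$\partial F_\lambda(0,a)=\overline{\rm co}\,\big((\{0\}\times\partial\varphi(a))\cup I\cdot(\lambda,-1)\big),$$

which gives $\partial p_\lambda(0)=\lambda\,\partial p_1(0)\ne\emptyset$. The closed set $\partial p_1(0)$ is thus a nonempty cone, and contains $0$. This is impossible, since the form $(s,t)\mapsto2s+t$ is at least $\min(1,\varphi'(a)/2)$ on $\partial F_1(0,a)$. □

## 5. Composition with nondecreasing functions

The fourth operation leads to one more rule, again required at non-minimal points.

**(R4)** If $g,\varphi\in\mathcal F$ and $\varphi:\mathbb R\to\mathbb R$ is nondecreasing, then $\varphi\circ g\in\mathcal F$ and $\partial(\varphi\circ g)(x)=\partial\varphi(g(x))\cdot\partial g(x)$.

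Call a system *standard* if $\theta(s)=s$ at each of its scales. It then amounts to one or two ultrafilters. Put

$$\mathcal R^h_\Sigma:=\{f\mid\lambda f\in\mathcal R_\Sigma\text{ and }\partial_\Sigma(\lambda f)=\lambda\,\partial_\Sigma f\ \ \forall\lambda>0\}.$$

**Theorem 5.1.** *For a standard system $\Sigma$, the pair $(\mathcal R^h_\Sigma,\partial_\Sigma)$ is an exact calculus satisfying* (R4) *and containing the Lipschitz convex functions. Every exact calculus satisfying* (R4) *is a restriction of such a pair. In particular, at the non-minimal points of its convex members, either $\partial=\partial^c$ throughout or $\partial=\partial^<$ throughout.*

**Proof.** Let $(\mathcal F,\partial)$ be an exact calculus satisfying (R4). The choice $\varphi=g=\iota$ gives $I=I\cdot I$ for $I:=\partial\iota(0)$. Hence $I=\{1\}$ or $I=[1,\infty[$, and no normalization is needed.

In the first case Lemma 4.2 provides a standard system with two scales. In the second case $\partial g(x)=I\,\partial g(x)$ is always shady, so $\Phi_1\equiv0$ and there is one scale. Taking $\varphi=\lambda\iota$ gives $\partial(\lambda g)=\lambda I\partial g=\lambda\partial g$, so $\mathcal F\subset\mathcal R^h_\Sigma$. The last assertion follows from Theorem 2.4 (i) and the relation $\partial^<f(x)=[1,\infty[\,\partial^cf(x)$, valid at non-minimal points of convex functions [16, Prop. 10].

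Conversely, let $\Sigma$ be standard. The first three operations and their rules are compatible with multiplication by $\lambda>0$. By Theorem 2.4 (i), only (R4) needs proof. Let $x$ be non-minimal for $f:=\varphi\circ g$, with $g(x)=0=\varphi(0)$. For $\omega\in\Sigma$ put

$$\lambda_\varepsilon:=\lim_{\mathcal U}\frac{e_\varphi(\varepsilon s)}{\varepsilon s},$$

which is positive because $\varphi$ is Lipschitz. The set $J:=\partial_\Sigma\varphi(0)$ consists of the $t>0$ with $\varepsilon t\lambda_\varepsilon\le\varepsilon$ at each scale. It is nonempty and closed in $\mathbb R$, so $\lambda_\varepsilon<\infty$ and $1/\lambda_\varepsilon\in J$.

We have $[f<r]=[g<e_\varphi(r)]$. Hence, for $\mu>0$ and almost all $s$,

$$D_sf(x)\subset D_s(g/\mu)(x)\ \text{ if }\varepsilon\mu>\varepsilon\lambda_\varepsilon,\qquad D_sf(x)\supset D_s(g/\mu)(x)\ \text{ if }\varepsilon\mu<\varepsilon\lambda_\varepsilon .$$

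Let $C_g:=\partial_\Sigma g(x)$ and $C:=JC_g$. For $u\in C_g$ we have $u/\mu\in\partial_\Sigma(g/\mu)(x)$. The first inclusion gives $H_\omega f(x,u)\le\varepsilon\mu$, hence $H_\omega f(x,u)\le\varepsilon\lambda_\varepsilon$. Therefore $C\subset\partial_\Sigma f(x)$.

If $\sigma_C(v)<\varepsilon$, there is $\mu>0$ with $\sigma_{C_g}(v)\le\varepsilon\mu<\varepsilon\lambda_\varepsilon$. The second inclusion gives $v\in T_\omega(g/\mu)(x)\subset T_\omega f(x)$. By Lemma 3.1, $f$ is $\Sigma$-regular at $x$ and $\partial_\Sigma f(x)=JC_g$. Applying this to $\lambda f=(\lambda\varphi)\circ g$ shows that $f\in\mathcal R^h_\Sigma$. □

The ultrafilters cannot be removed from the classification.

**Example 5.2.** Let $\varphi(0)=0$ and $\varphi(w)=w\,(2+\sin\log\log(1/|w|))$ for $0<|w|\le e^{-2}$. Extend $\varphi$ by its tangent lines. It is Lipschitz, with $\varphi'\ge1/2$ away from $0$, where Lemma 3.3 applies.

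Let $\Sigma$ be standard, with the same ultrafilter $\mathcal U$ at each scale, and let $\gamma:=2+\lim_{\mathcal U}\sin\log\log(1/s)$. The set $D_s(\lambda\varphi)(0)$ is a half-line whose right endpoint tends to $\varepsilon/(\lambda\gamma)$ along $\mathcal U$. So $\varphi\in\mathcal R^h_\Sigma$ and $\partial_\Sigma\varphi(0)=\gamma I_\Sigma$. Every $\gamma\in[1,3]$ occurs. Thus neither the Fenchel nor the Plastria calculus of Lipschitz convex functions has a largest exact extension.

## 6. The functions which admit an exact calculus

The classification gives conditions which a function must satisfy whatever subdifferential is used.

**Proposition 6.1.** *Suppose $f$ belongs to an exact calculus and is Gâteaux differentiable at the non-minimal points $x$ and $y$. Then $f'(x)\ne0$. If $f$ is constant on $[x,y]$, then $f'(x)=f'(y)$.*

**Proof.** By Theorem 2.4, $f\in\mathcal R_\Sigma$ for some $\Sigma$. Let $\omega$ be the lower scale and $u:=f'(x)$. As $f$ is Lipschitz, $T_\omega f(x)=[u\le-1]$. This set is nonempty by regularity, so $u\ne0$. By Lemma 3.1 (b), $u\in[1,\infty[\,\partial_\Sigma f(x)$, whence $H_\omega f(x,u)\le-1$.

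If $f$ is constant on $[x,y]$, then $\langle u,y-x\rangle=0$, so $H_\omega f(y,u)=H_\omega f(x,u)\le-1$. By (2.2), $u\le-1$ on $[f'(y)\le-1]$, that is, $f'(x)\in[1,\infty[\,f'(y)$. Exchanging $x$ and $y$ gives equality. □

For convex functions, the corresponding constancy of the gradient on a solution set is due to Mangasarian [14].

**Example 6.2.** On $\mathbb R^2$ let $g(a,b):=4\max(|a|,|b|)-2$. Put $f(a,b):=g(a,b)\vee\frac b{2+a}$ on $[-1,1]^2$, and $f:=g$ elsewhere. This function is Lipschitz and semialgebraic. Each nonempty sublevel set is a square or the intersection of a square with a half-plane, so $f$ is quasiconvex. It vanishes on $[-\frac14,\frac14]\times\{0\}$, where its gradient $(0,1/(2+a))$ is not constant. Hence $f$ belongs to no exact calculus. In particular, *no exact calculus contains all Lipschitz quasiconvex functions.*

For smooth coercive functions there is no other obstruction.

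**Proposition 6.3.** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz, with bounded sublevel sets, and of class $C^1$ on $\Omega:=[f>\inf f]$. The following are equivalent:*

(a) *$f$ belongs to some exact calculus;*

(b) *$f$ is quasiconvex, $\nabla f\ne0$ on $\Omega$, and $\nabla f$ is constant on each segment of $\Omega$ on which $f$ is constant;*

(c) *for every system $\Sigma$, $f\in\mathcal R^h_\Sigma$ and $\partial_\Sigma f=I_\Sigma\nabla f$ on $\Omega$.*

**Proof.** In view of Theorem 2.4 and Proposition 6.1, only (b)$\Rightarrow$(c) needs proof. Condition (b) passes to $\lambda f$. By Lemma 3.3 it thus suffices to check (3.1) for $x\in\Omega$ and $u:=\nabla f(x)$.

Quasiconvexity gives $\langle u,y-x\rangle\le0$ on $[f\le f(x)]$. Hence $u\in\partial^*f(x)$, and $f\ge f(x)$ on the hyperplane $P:=x+\ker u$. If (3.1) fails, there are $\delta>0$, nonzero $r_k\to0$ and points $y_k$ with

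$$f(y_k)<f(x)+r_k,\qquad a_k:=\langle u,y_k-x\rangle\ge r_k+\delta|r_k|.$$

We may suppose $y_k\to y$. Then $f(y)\le f(x)$ and $\langle u,y-x\rangle\ge0$, so $y\in P$. Therefore $f$ is constant on $[x,y]$ and $\nabla f(y)=u$.

The points $z_k:=y_k-a_ku/\|u\|^2$ lie in $P$ and tend to $y$. By the mean value theorem, $f(y_k)-f(z_k)=\gamma_ka_k$ with $\gamma_k\to1$. Thus $r_k>\gamma_k(r_k+\delta|r_k|)$ for large $k$, a contradiction. □

**Remark 6.4.** Consider the class generated, under the four operations, by the Lipschitz convex functions and the functions satisfying Proposition 6.3 (b). By the rules, $\partial_\Sigma$ is the same on this class for all standard systems with two scales. Intersecting over these systems gives the explicit formula

$$\partial f(x)=\{u\mid u\text{ satisfies (3.1)}\}.$$

So this formula defines an exact extension of the Fenchel calculus, satisfying (R4), in which no ultrafilter appears.

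The class contains functions which no increasing rescaling makes convex. Take $f=\varphi\vee(-\iota)$, where $\varphi(0)=0$ and $\varphi':\mathbb R\to[1,2]$ is continuous and nowhere of bounded variation. If $\psi$ were strictly increasing and $\psi\circ f$ convex, then $\psi$ and $\psi\circ\varphi$ would be convex on $\mathbb P$. There $\varphi'$ would be a quotient of positive nondecreasing functions, hence locally of bounded variation.

If the ultrafilter may depend on the functions, no smoothness assumption is needed in the typical case. Fix $0<\alpha<\beta$, and let $B$ be the closed Euclidean unit ball of $\mathbb R^n$. Let $\mathcal Q$ be the set of quasiconvex functions $f:\mathbb R^n\to\mathbb R_+$ with $[f\le0]=\{0\}$ and

$$[f\le r]+\alpha(t-r)B\subset[f\le t]\subset[f\le r]+\beta(t-r)B\qquad(0\le r\le t).\tag{6.1}$$

These functions are $\alpha^{-1}$-Lipschitz. We give $\mathcal Q$ the topology of locally uniform convergence.

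**Theorem 6.5.** *For each integer $N\geq1$, the compact metrizable space $\mathcal Q^N$ has a dense $G_\delta$ subset with the following property. For each $(f_1,\dots,f_N)$ in it, there is a standard system $\Sigma$ with two scales such that every $f_i$ belongs to $\mathcal R^h_\Sigma$ and $\partial_\Sigma f_i(x)$ is a singleton for every $x\ne0$.*

**Proof.** Let $S_f(t,\cdot)$ be the support function of $[f\le t]$. The map $f\mapsto S_f$ identifies $\mathcal Q$ with the set of functions $S$ which are sublinear in $u$, vanish for $t=0$, and satisfy

$$\alpha(t-r)\le S(t,u)-S(r,u)\le\beta(t-r)\qquad(0\le r\le t,\ \|u\|=1).$$

By (6.1) it is a homeomorphism for locally uniform convergence. Compactness follows from the Arzelà–Ascoli theorem. For $x\ne0$, a unit vector $u$ lies in $N_f(x)$ if and only if $S_f(f(x),u)=\langle u,x\rangle$.

Let $j\geq1$ and $0<s<1/(\beta j^2)$. Call $f$ *$(j,s)$-flat* if, for each $x$ with $1/j\le\|x\|\le j$ and each unit $u\in N_f(x)$, there is $\gamma\in[\alpha,\beta]$ such that

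$$\begin{aligned}|S_f(f(x)+\rho s,u)-\langle u,x\rangle-\gamma\rho s|&<s/j&&\text{for }|\rho|\le j,\\ |f(x+sv)-f(x)-s\langle u,v\rangle/\gamma|&<s/j&&\text{for }\|v\|\le j.\end{aligned}\tag{6.2}$$

This is an open condition on $f$. Indeed, let $f$ be $(j,s)$-flat, let $f_k\to f$, and suppose the condition fails for $f_k$ at $(x_k,u_k)$. Along a subsequence $(x_k,u_k)\to(x,u)$, with $u\in N_f(x)$. A number $\gamma$ suitable for $(f,x,u)$ is then suitable for $(f_k,x_k,u_k)$ when $k$ is large, a contradiction.

Now let $S$ correspond to any member of $\mathcal Q$. It is approximated by the functions

$$\widetilde S(t,u):=(1-\delta)\int_0^\infty S(t\tau,u)\,\eta(\tau)\frac{d\tau}\tau+\delta\alpha t\|u\|,$$

where $\delta>0$ is small and $\eta$ is a smooth probability density supported near $1$. Each $\widetilde S$ corresponds to some $g\in\mathcal Q$, and $\partial_t\widetilde S$ is jointly continuous for $t>0$.

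For $x\neq0$, the value $g(x)$ is the maximum, over unit $u$ with $\langle u,x\rangle>0$, of the solution $t$ of $\widetilde S(t,u)=\langle u,x\rangle$. The maximizers are the unit normals to $[g\le g(x)]$ at $x$. There is only one, since this set has a ball as a Minkowski summand. By the usual formula for the derivative of a maximum, $g$ is $C^1$ away from $0$, with $\nabla g(x)=u/\gamma$ and $\gamma=\partial_t\widetilde S(g(x),u)\in[\alpha,\beta]$. Uniform differentiability on compact sets shows that, for each $j$, the function $g$ is $(j,s)$-flat for all small $s$.

Hence the set $G_j$ of $N$-tuples whose members are $(j,s)$-flat for a common $s$ is open and dense. Take a tuple in $\bigcap_jG_j$, with corresponding numbers $s_j\to0$. At both scales use the image, under $j\mapsto s_j$, of a free ultrafilter on the positive integers.

Let $f$ be a member of the tuple, $x\ne0$, and $u\in N_f(x)$ a unit vector. Let $\gamma$ be the ultrafilter limit of the numbers $\gamma_j$ given by (6.2) for large $j$. For $\lambda>0$, the first line of (6.2) with $\rho=\varepsilon/\lambda$ gives $\lambda u/\gamma\in\partial_\Sigma(\lambda f)(x)$. The second gives $[\lambda u/\gamma<\varepsilon]\subset T_\omega(\lambda f)(x)$. Lemma 3.1 with $C=\{\lambda u/\gamma\}$ completes the proof. □

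## 7. Subdifferentials associated to invariant means

Formulas (3.9) and (3.14) of [17] involve only maxima in independent variables. For these, and for surjective linear substitutions, one can dispense with regularity. In this section the spaces are locally convex, functions take values in $\overline{\mathbb R}$, and subdifferentials are taken at points where the value is finite.

Fix a free ultrafilter $\mathcal N$ on the positive integers. For a Borel function $\xi:\mathbb P\to[0,\infty]$ put

$$m(\xi):=\sup_{j\geq1}\ \lim_{k\to\mathcal N}\ \frac1k\int_{e^{-k}}^1\big(\xi(s)\wedge j\big)\frac{ds}s .$$

This functional is monotone, positively homogeneous and invariant under dilations of $s$. It depends only on the germ of $\xi$ at $0$, and equals $\lim_{s\downarrow0}\xi(s)$ when that limit exists. It is additive, since $(\xi+\zeta)\wedge j\le\xi\wedge j+\zeta\wedge j\le(\xi+\zeta)\wedge2j$.

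For $u\in N_f(x)$, the function $b_f(s,u):=\inf\{\langle u,x-y\rangle\mid f(y)<f(x)-s\}$ is nonnegative and nondecreasing in $s$. Define

$$\Lambda_f(u):=m\big(s\mapsto b_f(s,u)/s\big),\qquad\partial^mf(x):=\{u\in N_f(x)\mid\Lambda_f(u)\ge1\}.$$

As in [17, (3.6)], the product of $0$ with a subdifferential of $f$ at $x$ now means $N_f(x)$.

**Theorem 7.1.**

(a) *$\partial^<f(x)\subset\partial^mf(x)\subset\partial^*f(x)$, and the first inclusion is an equality if $f$ is convex.*

(b) *The formula in* (R3) *holds for $\partial^m$. If $A$ is linear, continuous and onto, then $(A^t)^{-1}(\partial^m(g\circ A)(x))=\partial^mg(Ax)$.*

(c) *Suppose $f(x)=g(y)\in\mathbb R$, and that $x,y$ are not local minimizers of $f,g$ respectively. For $M(x',y'):=f(x')\vee g(y')$ one has*

$$\partial^mM(x,y)=\bigcup_{\lambda\in[0,1]}\lambda\,\partial^mf(x)\times(1-\lambda)\,\partial^mg(y).$$

*If moreover $f,g$ are defined on the same space and $(f\Diamond g)(x+y)=f(x)$, then*

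$$\partial^m(f\Diamond g)(x+y)=\bigcup_{\lambda\in[0,1]}\lambda\,\partial^mf(x)\cap(1-\lambda)\,\partial^mg(y).\tag{7.1}$$

(d) *Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing, extended by $\varphi(\pm\infty)=\pm\infty$, with left derivative $\gamma\in\mathbb P$ at $f(x)$. Then $\partial^m(\varphi\circ f)(x)=\gamma\,\partial^mf(x)$.*

**Proof.** (a) An element $u$ of $N_f(x)$ belongs to $\partial^<f(x)$ if and only if $b_f(s,u)\ge s$ for all $s>0$. If $u\notin\partial^*f(x)$, then $b_f(s,u)=0$ for small $s$. This gives the inclusions. For convex $f$ we have $b_f(\lambda s,u)\le\lambda b_f(s,u)$ when $0<\lambda<1$. So $b_f(s,u)/s$ is nondecreasing, and $\Lambda_f(u)=\inf_sb_f(s,u)/s$.

(b) The strict sublevel sets of $p$ are the projections of those of $F$. Those of $g$ are the images under $A$ of those of $g\circ A$. Hence the normality conditions and the functions $b$ correspond.

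(c) The strict sublevel sets of $M$ are products. Since $x\in\operatorname{cl}[f<f(x)]$ and $y\in\operatorname{cl}[g<g(y)]$, we get $N_M(x,y)=N_f(x)\times N_g(y)$. On this cone $b_M(s,(u,v))=b_f(s,u)+b_g(s,v)$, so $\Lambda_M(u,v)=\Lambda_f(u)+\Lambda_g(v)$. This sum is at least $1$ if and only if $\Lambda_f(u)\ge\lambda$ and $\Lambda_g(v)\ge1-\lambda$ for some $\lambda\in[0,1]$. That is the first formula. Applying (b) to $(w,z)\mapsto M(w-z,z)$ gives (7.1).

(d) We have $[\varphi\circ f<\varphi(f(x))]=[f<f(x)]$. If $0<\gamma_1<\gamma<\gamma_2$, then for small $s$

$$b_f(s/\gamma_2,u)\le b_{\varphi\circ f}(s,u)\le b_f(s/\gamma_1,u).$$

By dilation invariance, $\Lambda_f/\gamma_2\le\Lambda_{\varphi\circ f}\le\Lambda_f/\gamma_1$. Let $\gamma_1,\gamma_2\to\gamma$. □

No Borel construction can replace the mean, even in one variable. Let $\mathcal L$ be the set of nondecreasing $1$-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi<0$ on $-\mathbb P$, endowed with locally uniform convergence. It is stable under $\Diamond$.

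**Proposition 7.2.** *Suppose each $\varphi\in\mathcal L$ is assigned a shady set $\partial\varphi(0)$ with $\partial^<\varphi(0)\subset\partial\varphi(0)\subset\partial^*\varphi(0)=\mathbb P$, equal to $\partial^<\varphi(0)$ when $\varphi$ is convex. Suppose $\partial$ satisfies* (7.1) *on $\mathcal L$ at $x=y=0$. Then $\{(\varphi,t)\mid t\in\partial\varphi(0)\}$ is not a Borel subset of $\mathcal L\times\mathbb R$.*

**Proof.** Put $\Lambda(\varphi):=1/\inf\partial\varphi(0)\in[1,\infty]$. The subdifferentials are half-lines, so (7.1) gives $\Lambda(\varphi\Diamond\psi)=\Lambda(\varphi)+\Lambda(\psi)$.

For $J\subset\mathbb N=\{0,1,\dots\}$, let $e_J$ be the odd continuous function with $e_J(2^{-k})=(2+1_J(k))2^{-k}$ which is affine between consecutive points $2^{-k}$ and satisfies $e_J(r)=re_J(1)$ for $r\ge1$. Its slopes lie in $[1,4]$. So $\varphi_J:=e_J^{-1}$ belongs to $\mathcal L$ and depends continuously on $J\in2^{\mathbb N}$.

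For disjoint $J,K$ we have $e_J+e_K=e_{J\cup K}+e_\emptyset$, that is, $\varphi_J\Diamond\varphi_K=\varphi_{J\cup K}\Diamond\varphi_\emptyset$. Also $\Lambda(\varphi_\emptyset)=2$, $\Lambda(\varphi_{\mathbb N})=3$ and $\frac12\in\partial^<\varphi_J(0)$. Therefore $\mu(J):=\Lambda(\varphi_J)-2$ is a finitely additive probability on $\mathbb N$.

If $J$ is cofinite, then $e_J(r)=3r$ on some interval $[-\delta,\delta]$. The convex function $\psi:=\iota\vee(-\delta)$ has $\Lambda(\psi)=1$, and $(\varphi_J\Diamond\psi)(w)=(w/4)\vee(-\delta)$ for $w\le0$. Hence $\Lambda(\varphi_J)+1\ge4$, so $\mu(J)=1$. Thus $\mu$ vanishes on finite sets.

We finish with the classical argument that such a measure is not Borel. If the graph of $\partial$ were Borel, then $\mu$ would be Borel, since $\inf\partial\varphi(0)$ can be computed over the rationals. As $\mu$ is unaffected by finite changes of $J$, the topological zero-one law [12, Theorem 8.47] makes it equal to a constant $c$ on a comeager set $G$.

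For $q=2,3$, the maps $\xi\mapsto\xi^{-1}(i)$ from $\{1,\dots,q\}^{\mathbb N}$ to $2^{\mathbb N}$ are continuous and open. So the preimages of $G$ are comeager, and $\mathbb N$ can be partitioned into $q$ members of $G$. This gives $2c=1=3c$, a contradiction. □

## References

[1] D. Aussel, M. Pištěk: Limiting normal operator in quasiconvex analysis, Set-Valued Var. Anal. 23 (2015) 669–685.

[2] R. Baier, E. Farkhi, V. Roshchina: From quasidifferentiable to directed subdifferentiable functions: exact calculus rules, arXiv:1507.00174 (2015).

[3] S. Caro, R. Correa, A. Hantoute: Normal cones to sublevel sets of convex and quasi-convex supremum functions, arXiv:2602.10342 (2026).

[4] J.-P. Crouzeix: Conditions for convexity of quasiconvex functions, Math. Oper. Res. 5 (1980) 120–125.

[5] A. Daniilidis, N. Hadjisavvas, J.-E. Martínez-Legaz: An appropriate subdifferential for quasiconvex functions, SIAM J. Optim. 12 (2001) 407–420.

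[6] J. Dixmier: Existence de traces non normales, C. R. Acad. Sci. Paris Sér. A 262 (1966) 1107–1108.

[7] W. Fenchel: Convex Cones, Sets, and Functions, Lecture notes, Princeton University (1953).

[8] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers Centre Études Rech. Opér. 15 (1973) 437–448.

[9] A. D. Ioffe: On the theory of subdifferentials, Adv. Nonlinear Anal. 1 (2012) 47–120.

[10] S. Kakutani: Concrete representation of abstract (M)-spaces, Ann. of Math. 42 (1941) 994–1024.

[11] Y. Kannai: Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977) 1–56.

[12] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[13] F. Lara, A. Ramos: On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166 (2026).

[14] O. L. Mangasarian: A simple characterization of solution sets of convex programs, Oper. Res. Lett. 7 (1988) 21–26.

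[15] J.-E. Martínez-Legaz, P. H. Sach: A new subdifferential in quasiconvex analysis, J. Convex Analysis 6 (1999) 1–11.

[16] J.-P. Penot: Are generalized derivatives useful for generalized convex functions?, in: Generalized Convexity, Generalized Monotonicity, J.-P. Crouzeix et al. (eds.), Kluwer, Dordrecht (1998) 3–59.

[17] J.-P. Penot, C. Zălinescu: Elements of quasiconvex subdifferential calculus, J. Convex Analysis 7 (2000) 243–269.

[18] F. Plastria: Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985) 37–53.

[19] A. Seeger, M. Volle: On a convolution operation obtained by adding level sets: classical and new results, RAIRO Rech. Opér. 29 (1995) 131–154.

[20] S. Suzuki, D. Kuroiwa: Subdifferential calculus for a quasiconvex function with generator, J. Math. Anal. Appl. 384 (2011) 677–682.

[21] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, River Edge (2002).
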